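# Rounding Marginal Prices: A Short Proof of the Discretization Theorem for Menus of Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Beyhaghi showed that a menu of $\ell$ two-part tariffs for up to $K$ units can be moved to a price grid of width $\alpha$ while losing at most $2K\alpha\ell$ in revenue from any buyer. Their adversarial online and distributional learning guarantees for tariffs follow from this theorem. We give a shorter proof, which rounds down the marginal price of each unit. It needs no pruning or ranking of tariffs, no schedule of discounts, and no case analysis of switches between tariffs. It also proves more: the loss is at most $K\alpha$ for every menu length and under arbitrary tie-breaking, and all fees stay nonnegative. The bound $K\alpha$ is tight.

## 1 Introduction

**Overview.** A seller who learns prices from data would like to search a finite list of mechanisms, fixed before any buyer arrives. The obstacle is that revenue is discontinuous: a tiny price change can move a buyer from an expensive option to a cheap one. Balcan and Beyhaghi [2024, Theorem 1] showed that for menus of two-part tariffs a uniform grid nevertheless suffices. This is the central structural theorem of their paper, and it is the theorem we reprove.

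**Problem Setup.** A two-part tariff $(a,b)$ charges $a+kb$ for $k\ge1$ units of an item. A buyer facing a menu of tariffs chooses a quantity and pays the lowest charge for it. Given a menu, we want a single grid menu, no longer than the original, that collects almost as much from every buyer.

### 1.1 Our Contributions

**A simpler revenue-preserving cover.** Rounding every fee down can *raise* the extra cost of some unit, and so cause a buyer to purchase less. Balcan and Beyhaghi offset this effect by ranking the tariffs and discounting each according to its rank. We avoid the effect by rounding the extra costs themselves. A buyer then has no new reason to give up a unit. Since rounding preserves order, the resulting prices are again charged by at most $\ell$ tariffs.

**Learning guarantees.** Standard algorithms over the cover recover the adversarial online and distributional guarantees for tariffs [Balcan and Beyhaghi, 2024, Theorems 7, 8 and 26].

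### 1.2 Summary of Contributions

- We prove the discretization theorem from first principles, with loss $K\alpha$ in place of $2K\alpha\ell$ (Theorem 1 and Corollary 2).
- We show that the loss $K\alpha$ cannot be improved, even for a single tariff (Proposition 3).
- We derive the resulting regret and sample complexity bounds (Theorems 4 and 5).

### 1.3 Related Work

**Two-Part Tariffs.** The only earlier proof of the theorem that we know is that of Balcan and Beyhaghi [2024]. We keep their guiding idea that rounding must not push a buyer to fewer units. Viewing a menu of tariffs as a concave price schedule, described by its marginal prices, is classical [Wilson, 1993]. That lower marginal prices raise demand is a basic instance of monotone comparative statics [Topkis, 1978]. We prove the little we need of both.

**Rounding Slopes.** The closest construction to ours is due to Chaudhury et al. [2026, Theorem 3]. They round the slopes of a convex price function up to the known per-unit values of buyers with linear valuations. We round the slopes of a concave function down to a fixed grid, for arbitrary unknown valuations, while preserving the number of tariffs.

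**Discretization by Discounting.** A general method, usually attributed to Nisan, scales all prices by $1-\varepsilon$ before rounding; see Balcan et al. [2008] and, for lotteries, Dughmi et al. [2014]. For tariffs, its usual analysis gives a loss of order $\sqrt{HK\alpha}$, where $H$ bounds the values. This does not yield the theorem, whose loss is linear in $\alpha$. Chen et al. [2024] give covers for general price curves when there are few buyer types.

## 2 Model and Preliminaries

Fix integers $K,\ell\ge1$ and a real $H>0$. A *length-$\ell$ menu* $M$ is a nonempty set of at most $\ell$ tariffs $(a,b)\in[0,H]^2$, where $a$ is the up-front fee and $b$ is the per-unit fee. Its *price curve* and *marginal prices* are

$$P(0)=0,\qquad P(k)=\min_{(a,b)\in M}(a+kb),\qquad \Delta_k=P(k)-P(k-1)\ge0\qquad(1\le k\le K).$$

A buyer has a valuation $v:\{0,\dots,K\}\to[0,H]$ with $v(0)=0$. We do not need $v$ to be monotone. She chooses a quantity $k$ maximizing $v(k)-P(k)$ and pays $\mathrm{Rev}(M,v)=P(k)$. Ties may be broken arbitrarily, and differently for different menus.

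**Online Setting.** An adversary fixes valuations $v_1,\dots,v_T$. In round $t$ the seller posts a menu $M_t$. He then sees the revenue of every menu (*full information*) or only that of $M_t$ (*bandit*). His regret is $\sup_M\sum_t \mathrm{Rev}(M,v_t)-\mathbb E\sum_t\mathrm{Rev}(M_t,v_t)$, where $M$ ranges over length-$\ell$ menus.

**Distributional Setting.** The seller receives independent samples from an unknown distribution of valuations. With probability at least $1-\delta$, he must output a length-$\ell$ menu whose expected revenue is within $\varepsilon$ of the supremum over such menus.

## 3 Menus of Two-Part Tariffs

### 3.1 Discretization Procedure

**Theorem 1.** *Let $\alpha>0$ and $N=\lceil H/\alpha\rceil$. Algorithm 1 maps each length-$\ell$ menu $M$ to a length-$\ell$ menu $M'$ whose fees are multiples of $\alpha$ in $[0,H)$, such that*

$$\mathrm{Rev}(M',v)\ \ge\ \mathrm{Rev}(M,v)-K\alpha\qquad\text{for every valuation } v.$$

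*There are at most $\min\{N^{2\ell},2^{N^2}\}$ length-$\ell$ menus with such fees.*

For $x>0$, let $r(x)$ be the largest multiple of $\alpha$ *strictly* below $x$, and let $r(0)=0$. Then $r$ is nondecreasing and nonnegative, and $x-\alpha\le r(x)\le x$. Rounding strictly is what takes care of ties.

> **Algorithm 1: Rounding marginal prices**
>
> **Input:** Menu $M$, grid width $\alpha$.
>
> 1. Let $Q(k)=r(\Delta_1)+\dots+r(\Delta_k)$ for $0\le k\le K$.
> 2. Replace each tariff $(a,b)$ by $(a',b')$, where $b'=r(b)$ and $a'=\max_{0\le j\le K}\big(Q(j)-jb'\big)$.
>
> **Output:** The menu $M'$ of new tariffs with $a'<H$, or $\{(0,0)\}$ if there are none.

**Proof idea.** The curve $Q$ is what we want to charge. Line 2 gives each tariff the least up-front fee at which it never undercuts $Q$. A tariff that touched $P$ at some quantity will touch $Q$ at the same quantity.

**Example.** Let $K=3$, $H=10$, $\alpha=1$ and $M=\{(0,2.9),(3.5,1.1)\}$. The marginal prices are $2.9,\,2.8,\,1.1$. A buyer who values one, two and three units at $3,\,3,\,6.95$ pays $6.8$. Rounding the fees down gives marginal prices $2,2,2$, and she pays only $2$. Algorithm 1 outputs $\{(0,2),(2,1)\}$, with marginal prices $2,2,1$, and she pays $5$.

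### 3.2 Proof of Theorem 1

*Proof.* The output fees are multiples of $\alpha$, are below $H$, and are nonnegative (take $j=0$ in Line 2). So there are $N^2$ possible tariffs, which gives both counts.

Suppose that under $M$ the buyer takes $k$ units using tariff $(a,b)$. We may assume $k\ge1$, since otherwise she paid nothing.

*She can buy $k$ units from $M'$ for $Q(k)$.* As $(a,b)$ is cheapest for $k$ units, $P(k\pm1)\le P(k)\pm b$. That is, $\Delta_k\ge b\ge\Delta_{k+1}$. (For $k=1$ use $a\ge0$; for $k=K$ omit the second inequality.) The same holds at every quantity with its own cheapest tariff, so the marginal prices are nonincreasing. Applying $r$ gives

$$r(\Delta_1)\ge\dots\ge r(\Delta_k)\ \ge\ b'\ \ge\ r(\Delta_{k+1})\ge\dots\ge r(\Delta_K).$$

Hence the maximum in Line 2 is attained at $j=k$, and $a'+kb'=Q(k)$. Also $P(k)\le v(k)\le H$, and $Q(k)<P(k)$ unless both are zero. So $a'\le Q(k)<H$, and $(a',b')\in M'$.

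*She pays no less than $Q(k)$.* Suppose that under $M'$ she takes $k'$ units and pays $y<Q(k)$. By Line 2, $y\ge Q(k')$. Thus $k'<k$, and $\Delta_j>0$ for some $k'<j\le k$. Since $k$ was optimal under $M$,

$$v(k)-v(k')\ \ge\sum_{k'<j\le k}\Delta_j\ >\sum_{k'<j\le k}r(\Delta_j)\ =\ Q(k)-Q(k')\ \ge\ Q(k)-y .$$

So she strictly prefers $k$ units at price $Q(k)$, a contradiction. Therefore

$$\mathrm{Rev}(M',v)\ge Q(k)\ge P(k)-k\alpha\ge\mathrm{Rev}(M,v)-K\alpha.\qquad\blacksquare$$

The original bounds follow, with no ceilings in the count.

**Corollary 2** (the cover of Balcan and Beyhaghi [2024, Theorem 1]). *For $0<\alpha\le H$ there is a set $X_\alpha$ of at most $\min\{(H/\alpha)^{2\ell},2^{H^2/\alpha^2}\}$ length-$\ell$ menus, all of whose fees are multiples of $\alpha$, with the following property. From any length-$\ell$ menu $M$ one can compute $M'\in X_\alpha$ that loses at most $2K\alpha\le 2K\alpha\ell$ on every valuation.*

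*Proof.* Apply Theorem 1 with width $2\alpha$, and note that $\lceil x/2\rceil\le x$ for $x=H/\alpha\ge1$. $\blacksquare$

The condition $\alpha\le H$ is implicit in the original statement, whose count is otherwise less than one. The next proposition, proved in Appendix A.1, shows that Theorem 1 is tight.

**Proposition 3.** *Let $H\ge K^2\alpha$ and $0<\eta<\alpha$. There are a one-tariff menu $M$ and two valuations such that every menu whose fees are nonnegative multiples of $\alpha$ earns at least $K(\alpha-\eta)$ less than $M$ on one of them.*

**Technical comparison to prior work.** The original proof passes to the Pareto frontier, sorts it, and lowers both fees of the $i$-th tariff by $(i-1)\alpha$ before rounding. It uses four structural lemmas and treats separately the buyers who change tariff and those who do not. Of this, our proof retains only concavity, in the form $\Delta_k\ge b\ge\Delta_{k+1}$. It never asks which new tariff the buyer selects. The factor $\ell$ in the loss came from the ranked discounts and disappears with them.

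Those discounts can also make fees negative. For $\alpha=1/2$ they turn $\{(0,1),(1,0)\}$ into $\{(0,1),(1/2,-1/2)\}$, which is outside the grid that the learner enumerates. Algorithm 1 always stays in that grid.

**Remark.** Balcan and Beyhaghi phrase their theorem through their own rounding procedure, and note that the procedure serves only to establish the cover. Nothing above uses it. For completeness, Appendix A.3 checks its revenue guarantee by way of marginal prices as well.

### 3.3 Online Learning

Following Balcan and Beyhaghi, we treat the menus in $X_\alpha$ as experts. In the next two theorems we assume that the chosen $\alpha$ is at most $H$. The proofs are routine and appear in Appendix A.2.

**Theorem 4.** *With full information, exponential weights over $X_\alpha$ with $\alpha=T^{-1/2}$ has regret at most*

$$2K\sqrt T+H\sqrt{\ell\,T\ln(H\sqrt T)}.$$

*With bandit feedback, Exp3 over $X_\alpha$ with $\alpha=T^{-1/(2\ell+2)}$ has regret at most*

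$$\Big(2K+4H^{\ell+1}\sqrt{\ell\ln(HT)}\Big)\,T^{1-\frac1{2\ell+2}}.$$

*Each runs in time $O(TK\ell\,|X_\alpha|)$.*

The corresponding bounds of Balcan and Beyhaghi are $\tilde O\big(\ell(K+H\ln H)\sqrt T\big)$ and $\tilde O\big(\ell(K+H^{2\ell+1})T^{1-1/(2\ell+2)}\big)$.

### 3.4 Distributional Learning

**Theorem 5.** *Let $\alpha=\varepsilon/(4K)$. Maximizing empirical revenue over $X_\alpha$ solves the distributional problem with*

$$S=\left\lceil\frac{8H^2}{\varepsilon^2}\Big(2\ell\ln\frac{4KH}{\varepsilon}+\ln\frac2\delta\Big)\right\rceil$$

*samples, in time $O\big(SK\ell\,(4KH/\varepsilon)^{2\ell}\big)$.*

Up to constant factors this recovers their Theorem 26. The base of the exponential in the running time no longer depends on $\ell$.

## 4 Discussion

A buyer who compares two quantities looks only at the marginal prices between them. In those coordinates, rounding down is safe, even though it is unsafe in the coordinates of the fees.

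**Scope and Open Directions.** Balcan and Beyhaghi also study dispersion, limited buyer types, and a cover for menus of lotteries adapted from Dughmi et al. [2014]. Those results do not depend on the theorem proved here, and we do not reprove them. Our argument uses the linear order on quantities, and we do not know an analogue for lotteries over several items. Proposition 3 concerns only the uniform grid and does not settle the optimal bandit regret.

## A Missing Proofs of Section 3

### A.1 Tightness

*Proof of Proposition 3.* Let $b=K\alpha-\eta$, $c=K\alpha-\eta/2$ and $M=\{(0,b)\}$. For $k\ge1$, put $v_1(k)=c$ and $v_2(k)=kc$. Under $M$ these buyers pay $b$ and $Kb$.

If a grid menu charges at least $K\alpha$ for one unit, the first buyer buys nothing, and the loss is $b\ge K(\alpha-\eta)$. Otherwise the menu has a tariff with $a'+b'\le(K-1)\alpha$, so no quantity costs more than $K(K-1)\alpha$. The loss on the second buyer is then at least $Kb-K(K-1)\alpha=K(\alpha-\eta)$. $\blacksquare$

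### A.2 Online and Distributional Learning

Write $n=|X_\alpha|\le(H/\alpha)^{2\ell}$. Evaluating one menu on one valuation takes time $O(K\ell)$, which gives all the running times.

*Proof of Theorem 4.* We use two standard bounds on the expected regret against the best of $n$ experts, for rewards in $[0,H]$ and suitably tuned learning rates.

- Exponential weights has regret at most $H\sqrt{(T/2)\ln n}$ [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].
- Exp3 has regret at most $2.63\,H\sqrt{Tn\ln n}$ [Auer et al., 2002, Corollary 3.2].

By Corollary 2, the best expert is within $2K\alpha T$ of every length-$\ell$ menu. Add this term to each bound and substitute the stated $\alpha$. $\blacksquare$

*Proof of Theorem 5.* By Hoeffding's inequality [1963], the empirical and expected revenues of a fixed menu differ by more than $\varepsilon/4$ with probability at most $2\exp(-S\varepsilon^2/(8H^2))\le\delta/n$. By a union bound, with probability at least $1-\delta$ the empirical maximizer is within $\varepsilon/2$ of the best menu in $X_\alpha$. By Corollary 2, that menu is within $2K\alpha=\varepsilon/2$ of every length-$\ell$ menu. $\blacksquare$

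### A.3 The Original Rounding Procedure

The procedure of Balcan and Beyhaghi indexes the undominated tariffs so that $b_1>b_2>\cdots$. Its effect is to lower each fee of tariff $i$ by an amount in $[(i-1)\alpha,\,i\alpha)$. We show that it loses at most $2K\alpha\ell$, allowing negative fees and assuming that the buyer breaks ties by a fixed order on quantities.

Let $P'$ be the new price curve and $D=P-P'$. Then $D(0)=0$ and $0\le D\le(K+1)\alpha\ell\le 2K\alpha\ell$. We claim that no marginal price rises, that is, $D$ is nondecreasing. For $1\le k<K$, let tariff $i$ attain $P(k+1)$ and let tariff $j$ attain $P'(k)$.

- If $j\ge i$, then $P'(k+1)-P'(k)\le b'_j\le b_i\le P(k+1)-P(k)$.
- If $j<i$, then $D(k)\le(k+1)j\alpha\le(k+2)(i-1)\alpha\le D(k+1)$.

This proves the claim. If the buyer moved from $k$ units to $k'<k$ units, we would have

$$v(k)-v(k')\ge P(k)-P(k')\ge P'(k)-P'(k')\ge v(k)-v(k').$$

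The two quantities would then be tied under both menus, contradicting the fixed order. So $k'\ge k$, and she pays $P'(k')\ge P(k')-2K\alpha\ell\ge P(k)-2K\alpha\ell$. $\blacksquare$
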